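\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\calD}{\mathcal D}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calU}{\mathcal U}
\newcommand{\calY}{\mathcal Y}
\newcommand{\half}{\frac12}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{A Universal Counterexample to the Innovation Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For each $\eps>0$ we construct a predictable subset $A$ of $[0,1]\times W$, where $W$ is the Wiener space, whose sections have Lebesgue measure at most $\eps$ and which has the following property. Let $U_t=B_t+\int_0^t\dot u_sds$ be given on any filtered probability space, with $B$ a Brownian motion and $\dot u$ adapted and in $L^2(dt\times dP)$. If $\dot u_t=0$ whenever $(t,U)\in A$, then neither the innovation process nor any other Brownian motion generates the filtration of $U$, unless $U$ is itself a Brownian motion. If instead $\dot u_t=0$ whenever $(t,B)\in A$, then $B$ is not a function of $U$, unless $\dot u=0$. Thus a single set makes \"Ust\"unel's entropy equalities fail for all these signals at once. Both facts follow from a maximum principle for drifts. The sections of $A$ are unions of intervals whose lengths are summable to every positive power, and finitely many intervals cannot suffice. We also deduce that the bounded path dependent drifts which have a strong solution are nowhere dense for the uniform norm.
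\end{abstract}
\maketitle

\section{\bf Introduction}
\noindent
Throughout, $(\Omega,\calF,(\calF_t,t\in[0,1]),P)$ is a filtered probability space under the usual conditions, carrying a $d$-dimensional $(\calF_t)$-Brownian motion $B$. We write $W=C_0([0,1],\R^d)$, with the uniform norm $\|\cdot\|$, the Wiener measure $\mu$ and the Cameron--Martin space $H$. The space $L^0_a(P,H)$ consists of the processes $u=\int_0^\cdot\dot u_sds$ with $\dot u$ progressively measurable and $|u|_H^2=\int_0^1|\dot u_s|^2ds<\infty$ a.s. Its subspace $L^2_a(P,H)$ is defined by $E_P[|u|_H^2]<\infty$. For $u\in L^2_a(P,H)$, let $(\calU_t)$ be the augmented filtration of the observation $U=B+u$, and put
$$
\hat u=\int_0^\cdot E_P[\dot u_s|\calU_s]ds,\qquad Z=U-\hat u .
$$
The innovation $Z$ is a $(\calU_t)$-Brownian motion, and the conjecture of Frost and Kailath \cite{Kailath} asks whether it generates $(\calU_t)$. It does when the signal is independent of the noise \cite{A-M}, and in certain models with feedback \cite{H-L}.

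Continuing \cite{U-09}, \"Ust\"unel \cite{U-13} has given a criterion which covers all the signals. It rests on the inequality
\begin{equation}
\label{ent}
H(U(P)|\mu)\leq\half E_P[|u|_H^2]
\end{equation}
between relative entropy and energy, in which equality holds if and only if $u=-v\circ U$ for some adapted $v:W\to H$ (\cite{U-13}, Theorem 4 and its proof). Let $\hat u_n$ be $\hat u$ stopped at the time $T_n$ when its energy exceeds $n$, and let $\nu_n\sim P$ be the Girsanov measure under which $Z+\hat u_n$ is a Brownian motion. By Theorem 6 of \cite{U-13}, the conjecture holds for $U$ if and only if
\begin{equation}
\label{crit}
H(Z(\nu_n)|\mu)=\half E_{\nu_n}[|\hat u_n|_H^2]
\end{equation}
for all $n\geq1$. The theory behaves well under stopping: an invertible adapted shift $I_W+u$ remains invertible when its drift is switched off after a stopping time, provided that the stopped Girsanov exponential has mean one (\cite{U-13}, Theorem 3, see also \cite{U-10}).

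We ask what remains of this when the drift is switched off on a small predictable set. It turns out that, for one well chosen set, only the zero drift survives. We construct a predictable $A\subset[0,1]\times W$, with sections $A(w)$ of measure at most $\eps$, such that:
\begin{itemize}
\item If $\dot u$ vanishes on $A(B)$ and $u\neq0$, then $B$ is not a function of $U$, and the inequality (\ref{ent}) is strict (Theorem \ref{shift-thm}).
\item If $\dot u$ vanishes on $A(U)$ and $\hat u\neq0$, then (\ref{crit}) fails for every $n$, and no Brownian motion generates $(\calU_t)$ (Theorem \ref{inn-thm}).
\end{itemize}
The set is chosen first. The signal may then depend on it in any causal way, and may try to compensate for it. Behind both statements is a maximum principle (Theorem \ref{max-thm}). If $(\calF_t)$ is generated by a Brownian motion, then for every $u\in L_a^0(P,H)$, almost surely, for all nonempty open intervals $O\subset(0,1)$,
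$$
\esssup_{t\in O}|\dot u_t|=\esssup_{t\in O\cap A(U)}|\dot u_t| .
$$
A one-sided form of this principle shows that, among the bounded drifts, the conjecture fails on an open dense set for the uniform norm (Theorem \ref{unif-thm}). Proposition \ref{sharp} gives two limits to what any such example can do.

The closest earlier results are the following. Tsirelson \cite{Tsi} found a bounded drift with no strong solution, and Bene\v s \cite{Benes} developed the consequences for filtering and control; for recent examples without path dependence see \cite{H-R}. The filtration in Tsirelson's example is still generated by a Brownian motion \cite{E-S}. Dubins, Feldman, Smorodinsky and Tsirelson \cite{DFST} found a measure equivalent to $\mu$ whose filtration is not, and its density can be taken uniformly close to one \cite{F-T}. These works construct particular drifts. Here the drift is arbitrary outside a set of measure $\eps$, so that the nonzero elements of a whole linear space are counterexamples.

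Several of our tools are borrowed. Reading fine digits of the path at accumulating scales is the idea of \cite{Tsi}. Passing from a long word to a shorter one with the help of a few fresh random bits is in the spirit of Vershik's examples, as used in \cite{DFST}. The comparison of two copies in a common filtration is the method of \cite{Tsi-2}. Lemma \ref{sampler} is the standard existence result for samplers in theoretical computer science, cf.\ \cite{Zuck}.

\section{\bf Construction of the gate on the canonical space}

\begin{definition}
A gate is a set $A\subset[0,1]\times W$ which is predictable for the canonical filtration. We write $A(w)=\{t:(t,w)\in A\}$. Given a $W$-valued random variable $Y$, we say that $\dot u$ vanishes on $A(Y)$ if $1_A(t,Y)\dot u_t=0$, $dt\times dP$-almost everywhere.
\end{definition}

\noindent
Our gate closes on a few very short cells in each window of each scale. The positions of these cells are computed from the past by the maps of the next lemma. We write $[D]=\{1,\dots,D\}$.

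\begin{lemma}
\label{sampler}
Let $\calY,\Sigma$ be nonempty finite sets, let $\tau\in(0,1)$, and let $D\geq\tau^{-2}\log(2|\calY|)$ be an integer. There is a map $h:\calY\times[D]\to\Sigma$ such that, for every $S\subset\Sigma$ with $|S|\leq\tau|\Sigma|$, the set
$$
L(S)=\bigl\{y\in\calY:\ \#\{\xi\in[D]:h(y,\xi)\in S\}>2\tau D\bigr\}
$$
has fewer than $|\Sigma|$ elements.
\end{lemma}
\begin{proof}
Choose the values of $h$ independently and uniformly. For fixed $S$, the events $\{y\in L(S)\}$ are independent. By Hoeffding's inequality each has probability at most $e^{-2\tau^2D}\leq(2|\calY|)^{-2}$. Summing over $S$ and over the subsets of $\calY$ with $|\Sigma|$ elements, we bound the probability of failure by $2^{|\Sigma|}|\calY|^{|\Sigma|}(2|\calY|)^{-2|\Sigma|}<1$.
\end{proof}

\noindent
For $j\geq1$ put
$$
\tau_j=4^{-j},\qquad \ell_j=2^{-2^j},\qquad m_j=\tau_j/\ell_j,\qquad n_j=2^{j^2},\qquad \eta_j=\ell_{j+1}^8 .
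$$
A \emph{window} of level $j$ is an interval $I=(k\tau_j,(k+1)\tau_j]$ with $1\leq k<4^j$, and we set $r(I)=(k-1)\tau_j$. We cut $I$ into $m_j$ left-open \emph{cells} of length $\ell_j$, numbered by $[m_j]$. A \emph{word} of level $j$ is an element of $\Sigma_j=[m_j]^{n_j}$. It \emph{names} the cells whose numbers occur among its letters. To a window $I$ of level $j$ and a path $w\in W$ we attach three objects.

\smallskip\noindent
{\bf The record.} Let $q_j(x)=\lfloor((x\wedge j)\vee(-j))/\eta_j\rfloor$, acting on each coordinate of $\R^d$, and
$$
y_I(w)=\bigl(q_j(w(i\eta_j\wedge r(I)))\bigr)_{1\leq i\leq1/\eta_j}.
$$
The record lies in a set $\calY_j$ of cardinality $(2j/\eta_j+1)^{d/\eta_j}$. Define
$$
D_j=\lceil\tau_j^{-2}\log(2|\calY_j|)\rceil,\qquad\La_j=\tau_j^{-2}D_j .
$$

\noindent
{\bf The seed.} Divide $\R$ into $D_j$ intervals of equal $N(0,\tau_j)$-measure. Let $\xi_I(w)\in[D_j]$ be the number of the interval which contains $w^1(r(I)+\tau_j)-w^1(r(I))$, where $w^1$ is the first coordinate.

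\smallskip\noindent
{\bf The word.} Fix a map $h_j$ given by Lemma \ref{sampler} for $(\calY_j,\Sigma_j,\tau_j,D_j)$, and let
$$
a_I(w)=h_j(y_I(w),\xi_I(w)).
$$

Given $\eps\in(0,1)$, choose $j_0$ with $\sum_{j\geq j_0}4^jn_j\ell_j\leq\eps$. We define $A(w)$ as the union, over all the windows $I$ of all levels $j\geq j_0$, of the cells of $I$ named by $a_I(w)$.

\begin{proposition}
\label{gate}
The set $A$ is a gate. For every $w$, $A(w)$ is a countable union of intervals $C$ with $\sum|C|\leq\eps$ and $\sum|C|^\alpha<\infty$ for every $\alpha>0$.
\end{proposition}
\begin{proof}
The word $a_I(w)$ is a Borel function of the path up to the left end of $I$. Hence $A$ is a countable union of predictable rectangles. Level $j$ contributes at most $4^jn_j$ cells, and $\sum_j4^jn_j\ell_j^\alpha<\infty$.
\end{proof}

\noindent
Note that $\log\La_j=O(2^j)$, and that $n_j\leq\log_2|\Sigma_j|\leq2^{-j-1}n_{j+1}$ for $j\geq3$. Consequently
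\begin{equation}
\label{growth}
\frac{\La_j}{|\Sigma_j|}\to0,\qquad\mbox{and}\qquad|\Sigma_j|\,(1+\La_{j+1})\,2^{-n_{j+1}}\leq4^{-j}\quad\mbox{for large }j.
\end{equation}

\section{\bf The maximum principle on a general probability space}
\noindent
In this section $U=B+u$ with $u\in L^0_a(P,H)$, and $X$ is an $(\calF_t)$-Brownian motion with finitely or countably many components. No relation between $X$ and $B$ is assumed.

Here is the idea. Suppose that, just after a time $t$, the drift is smaller on the named cells than on most of the others. If $X$ allows one to guess a word of level $j$, then it confines the corresponding record to a short list. This record carries a trace of an earlier word of level $j+1$, so that $X$ allows one to guess that word too. Continuing, we reach a level at which the guess has to be made from $\calF_t$ alone, which is impossible.

We work first under the additional hypothesis that $|u|_H^2\leq M$ a.s., for a constant $M$. Let $dQ=\rho\,dP$, where $\rho=\exp(-\int_0^1\dot u_sdB_s-\half|u|_H^2)$. Under $Q$, $U$ is an $(\calF_t)$-Brownian motion. Since $E_P[\rho^{-1}]\leq e^M$, the Cauchy--Schwarz inequality gives
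\begin{equation}
\label{PQ}
P(F)\leq e^{M/2}Q(F)^{1/2},\qquad F\in\calF .
\end{equation}

Fix $t\in[0,1)$, a unit vector $\theta\in\R^d$ and real numbers $c<c'$, and put $\gamma=c'-c$. Below, ``large'' means larger than a constant which depends only on $d,M,\gamma,t$ and $j_0$. For large $j$, let $I_j$ be the window of level $j$ with $k=\lceil t/\tau_j\rceil+2$, and let $r_j=r(I_j)$. Then
\begin{equation}
\label{geom}
t+\tau_j\leq r_j,\qquad I_j\subset(t,t+4\tau_j),\qquad I_{j+1}\subset(r_{j+1},r_j).
\end{equation}
Write $y_j,\xi_j,a_j$ for the record, the seed and the word attached to $I_j$ and to the path $U$. For a cell $C$ let $\bar u_C=|C|^{-1}\int_C\theta\cdot\dot u_sds$. We denote by $E_j$ the event on which the following three conditions hold:
\begin{itemize}
\item $\|U\|\leq M$;
\item $\bar u_C\leq c$ for every cell $C$ of $I_j$ named by $a_j$;
\item $\bar u_C\geq c'$ for at least half of the cells $C$ of $I_j$.
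\end{itemize}

Fix also a large integer $N$, and define, for $s\geq r_N$,
$$
\calG_s=\calF_t\vee\sigma(X_v-X_{r_N},\ r_N\leq v\leq s)\subset\calF_s,\qquad\calG=\calG_1 .
$$
The $\sigma$-algebra $\calG$ is generated by $\calG_s$ and by the increments of $X$ after $s$, and these increments are independent of $\calF_s$. Therefore
\begin{equation}
\label{ci}
\calF_s\mbox{ and }\calG\mbox{ are conditionally independent given }\calG_s\mbox{ under }P.
\end{equation}
The words which are likely given $\calG$ form the random set
$$
K_j=\bigl\{a\in\Sigma_j:\ P(a_j=a|\calG)>\La_j/|\Sigma_j|\bigr\},
$$
and $|K_j|\leq|\Sigma_j|/\La_j$ a.s. The first lemma passes from a likely word to a short list of records.

\begin{lemma}
\label{list}
For large $j\leq N$ there is a $\calG_{r_j}$-measurable random set $L_j\subset\calY_j$ such that $|L_j|\leq|\Sigma_j|$ a.s.\ and
$$
P(a_j\in K_j,\ y_j\notin L_j)\leq2e^{M/2}2^{-j}.
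$$
\end{lemma}
\begin{proof}
For $a\in\Sigma_j$ let $f(a)=P(a\in K_j|\calG_{r_j})$. By (\ref{ci}) we also have $f(a)=P(a\in K_j|\calF_{r_j})$. Put $S=\{a:f(a)>\tau_j/D_j\}$. Since $\sum_af(a)\leq|\Sigma_j|/\La_j$, we have $|S|\leq\tau_j|\Sigma_j|$ a.s. Take $L_j=L(S)$, as in Lemma \ref{sampler}.

Both $y_j$ and $S$ are $\calF_{r_j}$-measurable. Summing over all the possible values of the seed and conditioning on $\calF_{r_j}$, we get
$$
P(a_j\in K_j\setminus S)\leq\sum_{\xi\in[D_j]}E_P\bigl[f(h_j(y_j,\xi))\,1_{\{h_j(y_j,\xi)\notin S\}}\bigr]\leq\tau_j .
$$
Under $Q$ the seed $\xi_j$ is uniform and independent of $\calF_{r_j}$, so that $Q(a_j\in S,\,y_j\notin L_j)\leq2\tau_j$. By (\ref{PQ}), the probability in the statement is at most $\tau_j+e^{M/2}\sqrt{2\tau_j}\leq2e^{M/2}2^{-j}$.
\end{proof}

\noindent
Next we need a second copy of the system. Using a regular conditional distribution of $(B,u)\in W\times H$ given $\calG$, we enlarge the probability space so that it carries a pair $(B',u')$ which, given $\calG$, is independent of $(B,u)$ and has the same law. We keep the letter $P$. The objects built from this pair, such as $U'=B'+u'$, are marked with a prime. The next lemma says that two copies with the same record have almost the same drift on each cell.

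\begin{lemma}
\label{rigid}
For large $j<N$, let $R_j$ be the event that $\|U\|\leq M$, $\|U'\|\leq M$, $y_j=y_j'$, and $\bar u'_C-\bar u_C\geq\gamma$ for some cell $C$ of $I_{j+1}$. Then $P(R_j)\leq2^{-n_{j+1}}$.
\end{lemma}
\begin{proof}
Write $\ell=\ell_{j+1}$ and $\eta=\eta_j=\ell^8$. Fix a cell $C$ of $I_{j+1}$ and cut it into $\ell^{-7}$ intervals $J$ of length $\eta$. By (\ref{geom}), their endpoints are multiples of $\eta$ lying in $[r_N,r_j]$. Let $x_J,x'_J$ be the increments of $\theta\cdot B$ and $\theta\cdot B'$ over $J$. Let $\phi(x)=(x\wedge\ell^2/4)\vee(-\ell^2/4)$, and put
$$
\zeta_J=\ell^{-2}\bigl(\phi(x_J)-\phi(x_J')\bigr)\in\left[-\half,\half\right],\qquad\Pi=\prod_J(1+\zeta_J).
$$
We claim that $E_P[\Pi]=1$. Let $s$ be the left end of $J$, and let $f,g$ be bounded measurable functions of the paths up to time $s$. Then
$$
E_P[f(B,u)\,g(B',u')\,\phi(x_J)]=E_P\bigl[f(B,u)\,E_P[g(B,u)|\calG]\,\phi(x_J)\bigr]=0,
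$$
because the conditional expectation is $\calF_s$-measurable by (\ref{ci}), while $\phi(x_J)$ is centered and independent of $\calF_s$. The two copies are exchangeable, so the same holds for $\phi(x'_J)$. Thus the $\zeta_J$ are martingale differences in the joint filtration of the copies, and the claim follows.

The probability that some $|x_J|$ or $|x_J'|$ exceeds $\ell^2/4$ is at most $4\ell^{-7}\exp(-\ell^{-4}/32)$. Suppose that this does not happen, and that the conditions which define $R_j$ hold with the cell $C$. As $j\geq M$, the equality of the records gives $|U-U'|\leq\sqrt d\,\eta$ at the endpoints of all the $J$. From $B-B'=(U-U')+(u'-u)$ we obtain
\begin{align*}
\sum_J\zeta_J&\geq\ell^{-2}\bigl(\gamma\ell-2\sqrt d\,\eta\bigr)=\gamma/\ell-2\sqrt d\,\ell^6,\\
\sum_J\zeta_J^2&\leq\ell^{-4}\bigl(8d\,\ell^{-7}\eta^2+2\eta\,|u'-u|_H^2\bigr)\leq8(d+M)\ell^4 .
\end{align*}
Since $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$, it follows that $\log\Pi\geq\gamma/\ell-1$ when $j$ is large. By Markov's inequality this has probability at most $e^{1-\gamma/\ell}$. There are at most $1/\ell$ cells, hence
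$$
P(R_j)\leq\ell^{-1}e^{1-\gamma/\ell}+4\ell^{-8}\exp(-\ell^{-4}/32).
$$
This is at most $2^{-n_{j+1}}$ for large $j$, because $n_{j+1}\ell_{j+1}\to0$.
\end{proof}

\noindent
We can now pass from a short list of records to a likely word of the next level.

\begin{lemma}
\label{descent}
For large $j<N$,
$$
P(E_{j+1},\ y_j\in L_j,\ a_{j+1}\notin K_{j+1})\leq2^{-j}.
$$
\end{lemma}
\begin{proof}
Let $F=E_{j+1}\cap\{a_{j+1}\notin K_{j+1}\}$ and $F'=E'_{j+1}\cap\{a'_{j+1}\notin K_{j+1}\}$. The set $L_j$ is $\calG$-measurable and has at most $|\Sigma_j|$ elements. By the Jensen and Cauchy--Schwarz inequalities,
\begin{equation}
\label{cs}
P(F,\,y_j\in L_j)^2\leq|\Sigma_j|\,E_P\Bigl[\sum_{y\in\calY_j}P(F,\,y_j=y|\calG)^2\Bigr]=|\Sigma_j|\,P(F\cap F',\,y_j=y_j').
\end{equation}
Let $\Gamma\subset[m_{j+1}]$ be the set of numbers of the cells $C$ of $I_{j+1}$ with $\bar u'_C<c'$. On $F'$ we have $|\Gamma|\leq m_{j+1}/2$. On $F\cap F'\cap\{y_j=y'_j\}$ and outside $R_j$, every cell named by $a_{j+1}$ satisfies $\bar u'_C<\bar u_C+\gamma\leq c'$. On this event, therefore,
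\begin{equation}
\label{trap}
|\Gamma|\leq m_{j+1}/2\qquad\mbox{and}\qquad a_{j+1}\in\Gamma^{n_{j+1}}\setminus K_{j+1}.
\end{equation}
Condition on $\calG$ and on $(B',u')$. This fixes $\Gamma$ and $K_{j+1}$, and the conditional law of $a_{j+1}$ is its law given $\calG$. In (\ref{trap}) there are at most $2^{-n_{j+1}}|\Sigma_{j+1}|$ admissible words, each of conditional probability at most $\La_{j+1}/|\Sigma_{j+1}|$. So (\ref{trap}) has probability at most $\La_{j+1}2^{-n_{j+1}}$. By Lemma \ref{rigid} and (\ref{growth}), the right hand side of (\ref{cs}) is at most $|\Sigma_j|(1+\La_{j+1})2^{-n_{j+1}}\leq4^{-j}$.
\end{proof}

\begin{proposition}
\label{fixed-t}
Assume that $|u|_H^2\leq M$ a.s. If $V$ is a $W$-valued random variable, measurable with respect to $\calF_t\vee\sigma(X)$, then
$$
P\bigl(\{U=V\}\cap\liminf_jE_j\bigr)=0 .
$$
\end{proposition}
\begin{proof}
Fix a large $j$, put $G_j=\bigcap_{i>j}E_i$, and let $N>j$. The sets $K_i$ and $L_i$ depend on $N$, but $G_j$ does not.

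We begin with the level $N$. By (\ref{geom}), the interval $[t,r_N]$ contains $\tau_N/\eta_N\geq n_{N+1}$ consecutive steps of the grid of mesh $\eta_N$. Let $y\in\calY_N$. On $\{\|U\|\leq M,\,y_N=y\}$, the first coordinate of $U$ ends each of these steps in a prescribed interval of length $\eta_N$. Under $Q$, each of these requirements has conditional probability at most $\sqrt{\eta_N}\leq1/2$ given the past. Hence $Q(\|U\|\leq M,\,y_N=y|\calF_t)\leq2^{-n_{N+1}}$. The set $L_N$ is measurable with respect to $\calG_{r_N}=\calF_t$, so (\ref{growth}) and (\ref{PQ}) give
\begin{equation}
\label{start}
P(\|U\|\leq M,\ y_N\in L_N)\leq e^{M/2}2^{-N}.
\end{equation}

On $G_j\cap\{a_j\in K_j\}$, let $i$ be the largest index in $[j,N]$ with $a_i\in K_i$. There are three possibilities: $y_i\notin L_i$; or $i<N$, $y_i\in L_i$ and $a_{i+1}\notin K_{i+1}$; or $i=N$ and $y_N\in L_N$. They are covered by Lemma \ref{list}, Lemma \ref{descent} and (\ref{start}) respectively. Summing over $i$,
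\begin{equation}
\label{heavy}
P(G_j,\ a_j\in K_j)\leq6e^{M/2}2^{-j}+e^{M/2}2^{-N}.
\end{equation}

As $N\to\infty$ we have $r_N\downarrow t$, so the $\sigma$-algebras $\calG$ increase and together generate $\calF_t\vee\sigma(X)$. The word $v=a_{I_j}(V)$ takes finitely many values. Hence there are $\calG$-measurable words $v_N$ with $P(v_N\neq v)\to0$. By the definition of $K_j$,
$$
P(U=V,\ a_j\notin K_j)\leq P(v_N\neq v)+P(a_j=v_N,\ v_N\notin K_j)\leq P(v_N\neq v)+\frac{\La_j}{|\Sigma_j|}.
$$
Adding (\ref{heavy}) and letting $N\to\infty$, we find
$$
P(\{U=V\}\cap G_j)\leq6e^{M/2}2^{-j}+\La_j/|\Sigma_j| .
$$
The events $G_j$ increase to $\liminf_jE_j$, and the right hand side tends to zero by (\ref{growth}).
\end{proof}

\noindent
It remains to let $t$ vary and to remove the bound on the energy.

\begin{theorem}
\label{max-thm}
Let $U=B+u$ with $u\in L^0_a(P,H)$, let $X$ be an $(\calF_t)$-Brownian motion with finitely or countably many components, and let $s_0\in[0,1)$. Let $V$ be a $W$-valued random variable, measurable with respect to $\calF_{s_0}\vee\sigma(X)$, and let $\theta$ be a unit vector. Then, almost surely on $\{U=V\}$, for every nonempty open interval $O\subset(s_0,1)$,
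\begin{equation}
\label{max}
\esssup_{t\in O}\ \theta\cdot\dot u_t=\esssup_{t\in O\cap A(U)}\theta\cdot\dot u_t .
\end{equation}
The same holds with $|\dot u_t|$ in place of $\theta\cdot\dot u_t$. In particular, if $(\calF_t)$ is generated by a Brownian motion, these identities hold almost surely.
\end{theorem}
\begin{proof}
Stopping $u$ when its energy reaches $M$ changes neither $u$ nor $U$ on $\{|u|_H^2<M\}$. The events $\{|u|_H^2<M,\ \|U\|\leq M\}$, for integer $M$, exhaust $\Omega$. So we may assume that $|u|_H^2\leq M$, and argue on $\Omega_M=\{U=V,\ \|U\|\leq M\}$.

The indicator of $E_j$ is jointly measurable in $(t,\omega)$, since $I_j$ is a step function of $t$. By Proposition \ref{fixed-t} and Fubini's theorem, almost every $\omega\in\Omega_M$ has the following property: for almost every $t\in(s_0,1)$ and all rational $c<c'$, the event $E_j$ fails for infinitely many $j$.

Suppose that (\ref{max}) is false for such an $\omega$ and some $O$. Choose rationals $c<c'$ strictly between its two sides. The Lebesgue points $t\in O$ of $\dot u$ with $\theta\cdot\dot u_t>c'$ form a set of positive measure. At such a point, the proportion of the cells of $I_j$ with $\bar u_C<c'$ is at most
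$$
\frac1{(\theta\cdot\dot u_t-c')\,\tau_j}\int_t^{t+4\tau_j}|\dot u_s-\dot u_t|ds,
$$
which tends to zero. Moreover the cells named by $a_j$ eventually lie in $O\cap A(U)$, and then they satisfy $\bar u_C\leq c$. Thus $E_j$ holds for all but finitely many $j$, a contradiction.

The statement for $|\dot u_t|$ follows by taking the supremum over a countable dense set of unit vectors. For the last assertion take for $X$ the generating Brownian motion and $V=U$.
\end{proof}

\section{\bf Failure of the Innovation Conjecture}
\noindent
We treat first the case where the gate is operated by the noise, which concerns the invertibility of shifts.

\begin{theorem}
\label{shift-thm}
Let $U=B+u$, where $u\in L^0_a(P,H)$ and $\dot u$ vanishes on $A(B)$. Then, for every Borel map $S:W\to W$,
$$
P(S\circ U=B,\ u\neq0)=0 .
$$
If moreover $u$ is a nonzero element of $L^2_a(P,H)$, then $H(U(P)|\mu)<\half E_P[|u|_H^2]$.
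\end{theorem}
\begin{proof}
Let $u^n$ be $u$ stopped when its energy reaches $n$. Under a Girsanov measure equivalent to $P$, $X=B+u^n$ is an $(\calF_t)$-Brownian motion. Under this measure, apply Theorem \ref{max-thm} to the process $B=X-u^n$, with $s_0=0$ and $V=S\circ X$. Its drift vanishes on $A(B)$, hence $u^n=0$ a.s.\ on $\{B=S\circ X\}$. On $\{|u|_H^2<n\}$ we have $u^n=u$ and $X=U$, and the first assertion follows as $n\to\infty$. Equality in (\ref{ent}) would give $B=(I_W+v)\circ U$ a.s., and hence $u=0$.
\end{proof}

\noindent
On the Wiener space, $u\mapsto\int_0^\cdot1_{A^c}\dot u_sds$ is an orthogonal projection of $L^2_a(\mu,H)$, and it converges strongly to the identity as $\eps\to0$. By Theorem \ref{shift-thm}, the only $u$ in its range for which $I_W+u$ is almost surely left invertible is $u=0$.

Now let the gate be operated by the observation.

\begin{theorem}
\label{inn-thm}
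Let $U=B+u$, where $u\in L^2_a(P,H)$ and $\dot u$ vanishes on $A(U)$. The following are equivalent:
\begin{enumerate}
\item[(i)] $Z$ generates $(\calU_t)$;
\item[(ii)] some Brownian motion generates $(\calU_t)$;
\item[(iii)] the equality (\ref{crit}) holds for at least one $n\geq1$;
\item[(iv)] $\hat u=0$ a.s., that is, $U$ is a Brownian motion in its own filtration.
\end{enumerate}
Moreover, if $X$ is any $(\calU_t)$-Brownian motion, $s_0\in[0,1)$, and $V$ is $W$-valued and $\calU_{s_0}\vee\sigma(X)$-measurable, then
\begin{equation}
\label{never}
P\Bigl(V=U,\ \int_{s_0}^1|E_P[\dot u_s|\calU_s]|^2ds>0\Bigr)=0 .
\end{equation}
\end{theorem}
\begin{proof}
As $1_A(s,U)$ is $\calU_s$-measurable, the drift $E_P[\dot u_s|\calU_s]$ also vanishes on $A(U)$. Theorem \ref{max-thm}, applied to $U=Z+\hat u$ in the filtration $(\calU_t)$, gives (\ref{never}). Taking $V=U$ and $s_0=0$, we see that (ii) implies (iv). Clearly (iv) implies (i) and (iii), and (i) implies (ii).

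Assume (iii), and put $U_n=Z+\hat u_n$. Under $\nu_n$, $U_n$ is a Brownian motion and $Z=U_n-\hat u_n$. By the case of equality in (\ref{ent}), $\hat u_n$ is a.s.\ a function of $Z$, and so is $U_n$. The paths $U_n$ and $U$ agree up to $T_n$ and $A$ is predictable, hence the drift of $U_n$ vanishes on $A(U_n)$. Theorem \ref{max-thm}, applied under $P$ to $U_n$ with $X=Z$, gives $\hat u_n=0$. Since $|\hat u_n|_H^2=|\hat u|_H^2\wedge n$, this is (iv).
\end{proof}

\noindent
Such observations exist in abundance. For every bounded predictable $b:[0,1]\times W\to\R^d$, the Girsanov theorem gives a weak solution of
$$
dU_t=1_{A^c}(t,U)\,b(t,U)\,dt+dB_t,
$$
and the conjecture fails for it unless $1_{A^c}b=0$, $dt\times d\mu$-a.e. In Tsirelson's example, $U$ is determined by $Z$ together with $\calU_{s_0}$, for any $s_0>0$. By (\ref{never}), here even a countable list of guesses based on these data misses $U$ almost surely on the event that the drift acts after $s_0$.

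The maximum principle also makes the failure stable under perturbations. Let $\calD$ be the space of bounded predictable maps $b:[0,1]\times W\to\R^d$, with the norm of $L^\infty(dt\times d\mu)$. For $b\in\calD$, the equation $dU_t=b(t,U)dt+dB_t$ has a weak solution. Its law is unique and equivalent to $\mu$, and its innovation is $B$. Let $\calD_0$ be the set of those $b$ for which some Brownian motion generates the filtration of $U$. It contains all the drifts for which the conjecture holds, that is, those with a strong solution.

\begin{theorem}
\label{unif-thm}
For every $b\in\calD$ and $0<\kappa<\lambda$, there is $\tilde b\in\calD$ with $\|\tilde b-b\|_\infty=\lambda$ such that the closed ball of radius $\kappa$ around $\tilde b$ does not meet $\calD_0$. In particular, $\calD_0$ is nowhere dense in $\calD$.
\end{theorem}
\begin{proof}
Let $\beta$ be the essential supremum of the first coordinate $b^1$, and put $\gamma=\lambda-\kappa$. The set $\{b^1>\beta-\gamma\}$ has positive measure; call it $2\eps$. With the gate $A$ built for this $\eps$, define
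$$
\tilde b=b+\lambda(1_{A^c}-1_A)e_1,
$$
where $e_1$ is the first basis vector. Let $\|g-\tilde b\|_\infty\leq\kappa$. Then $g^1\leq\beta-\gamma$ a.e.\ on $A$. Outside $A$ we have $g^1\geq b^1+\gamma$ a.e., so that $g^1>\beta$ on a set of measure at least $\eps$. The law of the solution with drift $g$ is equivalent to $\mu$. Hence (\ref{max}) fails for this solution with positive probability, for $\theta=e_1$ and $O=(0,1)$. By Theorem \ref{max-thm}, $g\notin\calD_0$.
\end{proof}

\noindent
The range of the radius is optimal, since $\kappa=\lambda$ is impossible when $b\in\calD_0$. We finish by showing that Theorem \ref{shift-thm} cannot be strengthened in two natural directions, whatever gate is used.

\begin{proposition}
\label{sharp}
Let $A^*$ be a gate whose complement is not $dt\times d\mu$-negligible. Let $\mathcal V$ be the set of nonzero $u\in L^2_a(\mu,H)$ with $1_{A^*}\dot u=0$ a.e.
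\begin{enumerate}
\item[(a)] If $A^*(w)$ misses a nonempty open interval with positive $\mu$-probability, then $I_W+u$ is almost surely invertible for some $u\in\mathcal V$.
\item[(b)] In all cases,
$$
\sup_{u\in\mathcal V}\ \frac{H((I_W+u)\mu\,|\,\mu)}{\half E_\mu[|u|_H^2]}=1 .
$$
\end{enumerate}
\end{proposition}
\begin{proof}
(a) For some rational $t$, the stopping time $T=1\wedge\inf\{s>t:\int_t^s1_{A^*}(v,w)dv>0\}$ exceeds $t$ with positive probability. Then $\dot u=1_{(t,T]}e_1$ defines an element of $\mathcal V$. The shift $I_W+u$ is a Cameron--Martin translation stopped at $T$, so it is invertible by Theorem 3 of \cite{U-13}.

(b) By the Lebesgue density theorem and Fubini's theorem, there is $t<1$ such that $F=\{w:t\notin A^*(w)\}$ has positive measure and $A^*(w)$ has density zero at $t$ for almost all $w\in F$. For small $\delta>0$ let $\dot u=1_F1_{(t,t+\delta]}(1-1_{A^*})e_1$ and $U=I_W+u$. By dominated convergence,
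$$
\psi(\delta):=E_\mu\Bigl[1_F\int_t^{t+\delta}1_{A^*}\,ds\Bigr]=o(\delta),\qquad E_\mu[|u|_H^2]=\delta\mu(F)-\psi(\delta).
$$
Since $U(w)=w$ on $[0,t]$, we have $F\in\calU_t$. Comparing the optimal estimate of $\dot u$ with the estimate $1_F1_{(t,t+\delta]}e_1$, we get
$$
E_\mu[|u|_H^2]-E_\mu[|\hat u|_H^2]=E_\mu[|u-\hat u|_H^2]\leq\psi(\delta).
$$
Finally $H(U\mu|\mu)=\half E_\mu[|\hat u|_H^2]$, by the case of equality in (\ref{ent}) for the decomposition $U=Z+\hat u$. So the ratio tends to one as $\delta\to0$, and by (\ref{ent}) it never exceeds one.
\end{proof}

\noindent
By (a), Theorem \ref{shift-thm} cannot hold for a gate whose sections are finite unions of intervals of total length less than one. In this sense the range $\alpha>0$ of Proposition \ref{gate} is the best possible. By (b), the strict inequality of Theorem \ref{shift-thm} cannot be improved to a bound with a constant smaller than $1/2$.

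\end{document}
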